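# Limits of Every-Time Chance Constraint Satisfaction in Safe Reinforcement Learning with a Mean Recovery Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe reinforcement learning (RL) controller may let exploration violate the state constraints occasionally and then apply recovery inputs. Okawa, Sasaki and Iwane showed that if each step preserves the constraints with probability $p$ and recovery takes at most $\tau$ steps, then the constraints hold with probability at least $p^\tau$ at every time. In this paper, we determine what remains of this guarantee when $\tau$ bounds only the mean recovery time. We construct a plant on which their control law then has no positive guarantee. For a fixed policy, however, a horizon-free guarantee survives with exponent about $(\tau-1)C$, where $C$ is the Shannon capacity of one closed-loop transition. With $N$ safe states, the exponent is at most $2\tau+(\tau-1)\ln N$. Examples show that the resulting one-step risk is asymptotically optimal, including its leading constant. Finally, we characterize the policy update schedules that preserve a horizon-free guarantee. They contain only polylogarithmically many updates.

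## 1. Introduction

An RL agent learns by trying inputs whose effect it does not know, and some of them drive the state out of its admissible region. One way to limit the harm combines two devices. The exploration is scaled so that a single step rarely leaves the region, and a recovery controller takes over when it does.

Okawa et al. (2020) proved that this combination satisfies a joint chance constraint at every time. They require a deadline: recovery must finish within $\tau$ steps from every state. This is demanding, because a Gaussian input can move the state arbitrarily far. A bound on the *mean* length of a violation is more natural, and it is what a drift condition for the recovery controller provides. Their analysis also suggests that the mean should suffice. It represents the whole safe set as one state of a Markov chain, and for such a chain the bound $p^\tau$ does hold with $\tau$ the mean.

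We show that this suggestion is false, and we find the correct bound. The safe set can contain a clock, which makes rare long violations overlap at one time. The loss is governed by how much information about time the closed loop can retain. The exponent $\tau$ in $p^\tau$ is replaced as follows.

| Closed loop | Exponent at time $k$ |
|---|---|
| Arbitrary learning algorithm | $\tau+(\tau-1)\ln k$ |
| Fixed policy, $N$ safe states | $2\tau+(\tau-1)\ln N$ |
| Fixed policy, capacity $C$ | $4\tau+(\tau-1)(C+\ln(C+2))$ |

The first row is elementary. The last two do not depend on the time, the mixing rate or the number of unsafe states. In no row can the leading term be reduced by a constant factor.

Section 2 states the problem. Section 3 gives the guarantees, their limits and the result on update schedules, and compares them with earlier work. Section 4 constructs the examples, and Section 5 lists the remaining gaps.

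## 2. Problem Formulation

We first recall the setting of Okawa et al. (2020). The plant and the safe set are
$$x_{k+1}=f(x_k)+g(x_k)u_k,\qquad \mathcal X=\{x\in\mathbb R^n: h_j^{\mathrm T}x\le v_j,\ j=1,\dots,n_c\},\tag{1}$$
where $x_0\in\mathcal X$ and $f$ has a fixed point in the interior of $\mathcal X$. For a given $\eta\in(1/2,1)$, the requirement is
$$\Pr\{x_k\in\mathcal X\}\ge\eta\quad\text{for every }k.\tag{2}$$
Their hypotheses are the following.

- **(H1)** Matrices $A,B$ and numbers $\bar e_i$ are known such that the $i$-th entry of $f(x)+g(x)u-Ax-Bu$ always lies in $[-\bar e_i,\bar e_i]$.
- **(H2)** $f(\mathcal X)\subset\mathcal X$.
- **(H3)** $h_j^{\mathrm T}B\ne0$ for all $j$.
- **(H4)** Known inputs $u_k^{back}$ return any state to $\mathcal X$ within $\tau$ steps.

Let $\mu_k=\mu(x_k;w_k)$ be the policy mean, with parameter $w_k$. For $p\in(1/2,1)$, put
$$z=\Phi^{-1}\Big(1-\frac{1-p}{n_c}\Big),\qquad 
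\sigma_k=\min_j\frac{v_j-h_j^{\mathrm T}(Ax_k+B\mu_k)-\sum_i|h_{ji}|\bar e_i}{z\,\|h_j^{\mathrm T}B\|_2},$$
where $\Phi$ is the standard normal distribution function. Their control law is
$$\begin{cases}u_k\sim\mathcal N(\mu_k,\sigma_k^2I)&\text{if }x_k\in\mathcal X\text{ and }\sigma_k>0,\\ u_k=0&\text{if }x_k\in\mathcal X\text{ and }\sigma_k\le0,\\ u_k=u_k^{back}&\text{if }x_k\notin\mathcal X.\end{cases}\tag{3}$$
Under (H1)–(H3), a step from $\mathcal X$ stays in $\mathcal X$ with probability at least $p$. With (H4), the choice $p=\eta^{1/\tau}$ gives (2).

Our guarantees use only the structure of this closed loop. We therefore allow any standard Borel state space, any measurable safe set $\mathcal X\ni x_0$, and stochastic dynamics. We call $k$ a *safe time* if $x_k\in\mathcal X$.

**Assumption 1.** The plant is a time-invariant controlled Markov process. At a safe time, $u_k$ depends only on $x_k$, $w_k$ and fresh noise. At other times, it depends only on the states visited since leaving $\mathcal X$ and on fresh noise. The parameter $w_k$ is any, possibly randomized, function of the history up to time $k$.

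For a safe time $k$, let
$$D_k=\inf\{j\ge0:x_{k+1+j}\in\mathcal X\}$$
be the length of the violation that follows it. Let $\Pr_x^w$ and $\mathrm E_x^w$ refer to the closed loop started at $x$ with the parameter fixed at $w$. Hypothesis (H4) gives $D_k\le\tau$. We replace it by the following, where $\tau>1$ is real.

**Assumption 2.** For every $x\in\mathcal X$ and every $w$,
$$\Pr\nolimits_x^w\{D_0\ge1\}\le1-p,\qquad \mathrm E_x^w[D_0]\le\tau\,\Pr\nolimits_x^w\{D_0\ge1\}.$$

Thus a violation lasts at most $\tau$ steps on average, where the average includes the random point of exit. By Assumption 1, the same bounds hold for $D_k$ given the history at any safe time $k$.

For a fixed $w$ and $x\in\mathcal X$, let $K(x,\cdot)$ be the law of $x_1$ under $\Pr_x^w$, conditioned on $x_1\in\mathcal X$. Define
$$C=\inf_Q\ \sup_{x\in\mathcal X}\ \mathrm{KL}\big(K(x,\cdot)\,\|\,Q\big),\tag{4}$$
where $Q$ ranges over probability measures on $\mathcal X$. This is the minimax expression for the Shannon capacity of the channel $K$, in nats (Kemperman, 1974). We use only the definition (4).

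**Remark 1.** Take $Q$ uniform. If $\mathcal X$ has $N$ elements, then $C\le\ln N$. If $\mathcal X=[-1,1]^n$ and every transition from $\mathcal X$ is Gaussian with covariance at least $\sigma^2I$, then $K$ has density at most $(2\pi\sigma^2)^{-n/2}/p$. Hence
$$C\le n\ln(1/\sigma)+\ln(1/p).$$

Our goal is to find how close to $1$ the value $p$ must be for Assumptions 1 and 2 to imply (2).

## 3. Main Result

Assumptions 1 and 2 hold throughout this section. Subsection 3.1 shows that times with a small probability of constraint satisfaction are rare. Subsection 3.2 converts this into a bound at every time. Subsection 3.3 treats policy updates, and Subsection 3.4 discusses related work.

### 3.1 Constraint satisfaction on a set of times

Since $\Pr\{x_k\in\mathcal X\}\ge p^k>0$, we can define $\lambda(k)\in[0,k]$ and $G_t(j)$ by
$$\Pr\{x_k\in\mathcal X\}=p^{\lambda(k)},\qquad G_t(j)=\Pr\{D_t\ge j\mid x_t\in\mathcal X\}.$$
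The function $G_t$ is nonincreasing, and Assumption 2 gives
$$G_t(1)\le1-p,\qquad \sum_{j\ge2}G_t(j)\le(1-p)(\tau-1).\tag{5}$$

**Lemma 1.** For every $k$,
$$\lambda(k)\le\frac1{1-p}\sum_{t=0}^{k-1}G_t(k-t).\tag{6}$$
If, almost surely, every safe time $t<k$ has $D_t\le1$ or $D_t\ge k-t$, then also
$$\Pr\{x_k\in\mathcal X\}\le\exp\Big(-p\sum_{t=0}^{k-1}G_t(k-t)\Big).\tag{7}$$

*Proof.* Let $S_t$ be the event that $[t,k]$ contains a safe time. Then $\Pr\{S_0\}=1$, $S_k=\{x_k\in\mathcal X\}$, and for $t<k$,
$$\Pr\{S_t\}-\Pr\{S_{t+1}\}=\Pr\{x_t\in\mathcal X\}\,G_t(k-t).\tag{8}$$
Since $\Pr\{x_t\in\mathcal X\}\le\Pr\{S_t\}$, we obtain $\Pr\{S_k\}\ge\prod_{t<k}(1-G_t(k-t))$. The inequality $1-G\ge p^{G/(1-p)}$ for $0\le G\le1-p$ now gives (6).

Under the additional condition, $S_t$ with $t\ge1$ implies that $t-1$ or $t$ is safe. Otherwise, the last safe time $t'<t$ would have $2\le D_{t'}<k-t'$. Hence
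$$\Pr\{x_t\in\mathcal X\}\ge p\Pr\{x_{t-1}\in\mathcal X\}+\Pr\{x_{t-1}\notin\mathcal X,\ x_t\in\mathcal X\}\ge p\Pr\{S_t\}.$$
The resulting bound also holds for $t=0$. Substituting it into (8) gives (7). ∎

Under (H4), at most $\tau$ terms of (6) are nonzero, and we recover the bound $p^\tau$. The same bound follows if $G_t$ does not depend on $t$, as with one safe state and a fixed policy. In general, each term of (6) comes from a different distribution, so (5) does not bound the sum by $\tau$. It does control averages over time.

**Lemma 2.** If $E\subset\{0,\dots,k\}$ and $1\le|E|\le k$, then
$$\frac1{|E|}\sum_{s\in E}\lambda(s)\le\tau+(\tau-1)\ln\frac k{|E|}.$$

*Proof.* Let $M(i)=\max_{L\ge1}|E\cap[i,i+L)|/L$, the maximum being over integers. Summation by parts gives
$$\begin{aligned}\sum_{j\ge2}G_t(j)\,\mathbf 1_E(t+j)&=\sum_{L\ge1}\big(G_t(L+1)-G_t(L+2)\big)\,\big|E\cap[t+2,t+2+L)\big|\\&\le M(t+2)\sum_{j\ge2}G_t(j).\end{aligned}$$
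Sum (6) over the times in $E$, separate the terms $G_t(1)$, and use (5). This yields
$$\sum_{s\in E}\lambda(s)\le|E|+(\tau-1)\sum_{i=2}^kM(i).$$
Proposition 1 in Appendix A bounds the last sum by $|E|(1+\ln(k/|E|))$. ∎

### 3.2 Guarantee at every time and its limits

**Theorem 1.** For every $k\ge1$, we have $\Pr\{x_k\in\mathcal X\}\ge p^{\Lambda}$ in each of the following cases.

(a) The parameter is updated arbitrarily, and $\Lambda=\tau+(\tau-1)\ln k$.

(b) The parameter is fixed, $\mathcal X$ has $N$ elements, and $\Lambda=2\tau+(\tau-1)\ln N$.

(c) The parameter is fixed, $C<\infty$, and $\Lambda=4\tau+(\tau-1)(C+\ln(C+2))$.

*Proof.* Part (a) is Lemma 2 with $E=\{k\}$.

For a fixed parameter, write $\lambda_x$ for the function $\lambda$ with initial state $x$, and let $\lambda^*(s)=\sup_{x\in\mathcal X}\lambda_x(s)$. The closed loop restarts at safe times, so
$$\lambda_x(k)\le\lambda_x(k-s)+\lambda^*(s),\qquad s=1,\dots,k.$$
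Average over $s$, and apply Lemma 2 with $E=\{0,\dots,k-1\}$ to the first term:
$$\lambda_x(k)\le\tau+\frac1k\sum_{s=1}^k\lambda^*(s).\tag{9}$$

(b) Assign each $s\in\{1,\dots,k\}$ to a state $y$ with $\lambda_y(s)=\lambda^*(s)$. Let $E_y$ be the set of times assigned to $y$. Apply Lemma 2 to each nonempty $E_y$, with initial state $y$:
$$\frac1k\sum_{s=1}^k\lambda^*(s)\le\tau+(\tau-1)\sum_y\frac{|E_y|}k\ln\frac k{|E_y|}.$$
The last sum is the entropy of a distribution on at most $N$ points, so it is at most $\ln N$. With (9), this proves (b).

(c) Put $\beta_y(s)=(\lambda_y(s-1)-\tau)/(\tau-1)$ for $s=1,\dots,k$. For each $y$, Lemma 2 shows that the $i$-th largest of these numbers is at most $\ln(k/i)$. Hence, for $0<r<1$,
$$\frac1k\sum_{s=1}^ke^{r\beta_y(s)}\le\frac1k\sum_{i=1}^k\Big(\frac ki\Big)^r\le\frac1{1-r}.\tag{10}$$
Conditioning on the first step and using Jensen's inequality, we have for every $x\in\mathcal X$
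$$\lambda_x(s)\le1+\int\lambda_y(s-1)\,K(x,dy)=1+\tau+(\tau-1)\int\beta_y(s)\,K(x,dy).$$
Take $C'>C$ and a measure $Q$ for which the supremum in (4) is at most $C'$. The Donsker–Varadhan inequality states that $\int\varphi\,dP\le\mathrm{KL}(P\|Q)+\ln\int e^\varphi dQ$ for bounded measurable $\varphi$. Applying it with $\varphi(y)=r\beta_y(s)$ gives
$$\lambda^*(s)\le1+\tau+\frac{\tau-1}r\Big(C'+\ln\int e^{r\beta_y(s)}Q(dy)\Big).$$
Average over $s$, use the concavity of the logarithm and (10), and let $C'\downarrow C$. By (9),
$$\lambda_x(k)\le1+2\tau+\frac{\tau-1}r\Big(C+\ln\frac1{1-r}\Big).$$
For $r=(C+1)/(C+2)$, the last term is at most $(\tau-1)(C+\ln(C+2)+2)$. This proves (c). ∎

The next theorem shows that these losses occur. Its proof is given in Section 4.

**Theorem 2.** Fix any $p\in(1/2,1)$ and $\tau>1$, and put $\theta=p(1-p)(\tau-1)$.

(a) For every $k\ge2$, there is a finite Markov chain with $k+1$ safe states that satisfies Assumption 2 and has
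$$\Pr\{x_k\in\mathcal X\}\le(k/\tau)^{-\theta}.$$

(b) Let $n\ge2$, $\mathcal X=[-1,1]^n$, and let $Z_k$ be independent standard Gaussian vectors. For all small $\sigma>0$, there is a closed loop $x_{k+1}=F(x_k)+\sigma Z_k$ that satisfies Assumption 2 and has
$$\inf_k\Pr\{x_k\in\mathcal X\}\le\sigma^{(n-1)\theta-o(1)}\qquad(\sigma\to0).$$

(c) There is a plant (1) in $\mathbb R^3$ satisfying (H1)–(H3) on which the law (3), with $\mu\equiv0$ and $u^{back}\equiv0$, satisfies Assumption 2 and has
$$\inf_k\Pr\{x_k\in\mathcal X\}=0.$$
The infimum remains zero for every other choice of recovery inputs. The known data $A,B,\bar e,\mathcal X$ do not depend on $p$ or $\tau$.

By part (c), no choice of $p$ based on the known data extends the theorem of Okawa et al. (2020) to a mean recovery time. Part (b) complements Remark 1: under Gaussian noise in every direction, the worst-case exponent has order $(\tau-1)n\ln(1/\sigma)$. Part (a) identifies the leading constant.

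**Corollary 1.** Fix $\eta$ and $\tau$, and consider one of the following classes:

- arbitrary learning algorithms, with (2) required for $k\le T$, and $L=\ln T$;
- fixed policies with at most $N$ safe states, and $L=\ln N$;
- fixed policies with $C\le L$.

As $L\to\infty$, the supremum of the one-step risks $1-p$ for which Assumptions 1 and 2 imply (2) throughout the class is
$$(1+o(1))\,\frac{\ln(1/\eta)}{(\tau-1)L}.$$

*Proof.* By Theorem 1, $p=\eta^{1/\Lambda}$ suffices with $\Lambda=(1+o(1))(\tau-1)L$. Conversely, apply Theorem 2(a) with $k=T$, $k=N-1$ or $k=\lfloor e^L\rfloor-1$, using Remark 1 in the last case. Then (2) forces
$$p(1-p)(\tau-1)\ln(k/\tau)\le\ln(1/\eta).$$
Since $p>1/2$, this implies $p\to1$, and the stated bound follows. ∎

**Remark 2.** Take $\eta=0.95$ and $\tau=2$. With a deadline, the one-step risk may be $0.025$. With a mean recovery time and $10^6$ safe states, that risk allows the probability in (2) to fall below $0.73$. Theorem 1(b) certifies the risk $0.0028$ for all times. The effect on the Gaussian standard deviation is milder: for a horizon $T$, it suffices to take $z=(1+o(1))\sqrt{2\ln\ln T}$ in (3).

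### 3.3 Safe learning with scheduled policy updates

A learning algorithm can itself act as a clock. We now determine when it may change the policy without losing a horizon-free guarantee.

Let $\mathcal T$ be a deterministic set of nonnegative integers with $0\in\mathcal T$, and suppose $w_k=w_{k-1}$ for $k\notin\mathcal T$. The values chosen at the times in $\mathcal T$ may depend on all past data. For $k\ge1$, call $t_1<\dots<t_J<k$ a *halving sequence* for $k$ if all $t_i$ lie in $\mathcal T$ and
$$k-t_{i+1}\le(k-t_i)/2,\qquad i=1,\dots,J-1.$$
Let $J(k)$ be the largest length of such a sequence, and let $J^*=\sup_kJ(k)$.

**Theorem 3.**

(a) Suppose $\Pr_x^w\{x_s\in\mathcal X\}\ge p^\Lambda$ for all $x\in\mathcal X$, $w$ and $s$, as provided by Theorem 1(b) or (c). Then every learning algorithm with schedule $\mathcal T$ satisfies
$$\Pr\{x_k\in\mathcal X\}\ge p^{(\Lambda+2\tau)J(k)}.$$

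(b) There is a system with one safe state, satisfying Assumptions 1 and 2, with the following property. For every $\mathcal T$ and $k\ge1$, some parameter sequence with schedule $\mathcal T$ gives
$$\Pr\{x_k\in\mathcal X\}\le\exp\big(-\tfrac12p(1-p)\min\{1,\tau-1\}\,J(k)\big).$$

(c) If $J^*<\infty$, then $|\mathcal T\cap[0,2^L)|\le(L+1)^{3J^*}$ for every integer $L\ge0$. For each integer $r\ge1$, some schedule with $J^*\le(r+1)^2$ has at least $\binom Lr$ updates before time $2^L$, for every $L$.

*Proof.* (a) Put $t_1=0$. Given $t_i<k$, let $d=k-t_i$. Condition on $x_{t_i}\in\mathcal X$ and shift time by $t_i$. The bounds (5) remain valid, so Lemma 2 applies with horizon $d$ and $E=\{\lceil d/2\rceil,\dots,d\}$. Since $\tau+(\tau-1)\ln2\le2\tau$, there is a deterministic time $s_i\in[t_i+d/2,k]$ with
$$\Pr\{x_{s_i}\in\mathcal X\}\ge p^{2\tau}\Pr\{x_{t_i}\in\mathcal X\}.$$
Let $t_{i+1}$ be the first element of $\mathcal T\cup\{k\}$ that is at least $s_i$. The parameter is constant on $[s_i,t_{i+1})$, so
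$$\Pr\{x_{t_{i+1}}\in\mathcal X\}\ge p^\Lambda\Pr\{x_{s_i}\in\mathcal X\}.$$
The times $t_i<k$ form a halving sequence. Hence the construction reaches $k$ in at most $J(k)$ rounds.

Part (b) is proved in Subsection 4.4, and part (c) is Proposition 2 in Appendix B. ∎

Consequently, for systems of bounded capacity, a positive guarantee valid for all times and all learning algorithms exists **if and only if $J^*<\infty$**. Updates at times $1,2,4,8,\dots$ qualify. Periodic updates do not, and neither do updates at the squares.

### 3.4 Comparison with related work

The closest result in safe RL is that of Okawa et al. (2022). They assume that recovery succeeds within $\tau$ steps with probability $\xi$ from every unsafe state, and obtain the bound $\xi^kp^\tau$. Repeating such recovery attempts gives all violations a common geometric tail, and (6) then yields $p^{\tau/\xi}$. Assumption 2 provides no common summable tail, which is the difficulty addressed here. Moldovan and Abbeel (2012) define safety through the probability of being able to return. Pfrommer et al. (2022) use chance constraints in episodes that end at a violation. These criteria do not involve the overlap of violations that begin at different times.

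Several ingredients come from probability theory.

- Bounds for one safe state in terms of the mean recurrence time go back to Bloomfield (1971). Inequality (6) is a time-varying form of that renewal estimate. Applied directly to $N$ safe states, by bounding $G_t$ by the sum of their tails, it gives the exponent $N\tau$. Theorem 1(b) reduces this to logarithmic order.
- Hajek (1982) and Pemantle and Rosenthal (1999) derive time-uniform bounds from negative drift together with exponential or higher moments. Counterexamples in which rare jumps are aimed at a common time appear in the latter paper, and Section 4 adapts this idea.
- Choosing a worst state for each remaining time and then counting states follows the proof of the hitting-time bound of Norris, Peres and Zhai (2017).
- Appendix A is the classical maximal inequality of Hardy and Littlewood (1930).

To our knowledge, the horizon-free bounds in terms of $\ln N$ and $C$, their sharpness, and the characterization of update schedules are new.

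## 4. Verification of the Limits by Examples

This section proves Theorem 2 and Theorem 3(b).

### 4.1 A countdown chain: Theorem 2(a)

The safe states are $0,1,\dots,k$, and $x_0=k$. Put $q_0=q_1=0$ and
$$q_j=\min\Big\{1,\frac{\tau-1}{j-1}\Big\}\qquad(j\ge2).$$
From the safe state $j$, the chain does one of the following.

- With probability $p$, it moves to the safe state $\max\{j-1,0\}$.
- With probability $(1-p)(1-q_j)$, it passes through one unsafe state and then enters the safe state $\max\{j-2,0\}$.
- With probability $(1-p)q_j$, it passes through $j$ unsafe states and then enters the safe state $0$.

The mean length of a violation is $1+q_j(j-1)\le\tau$, so Assumption 2 holds. At a safe time $t<k$, the state is $k-t$, so $D_t\in\{0,1,k-t\}$ and (7) applies. Moreover, $G_t(k-t)\ge(1-p)q_{k-t}$, and
$$\sum_{j=2}^kq_j\ge\int_1^k\min\Big\{1,\frac{\tau-1}u\Big\}du\ge(\tau-1)\ln\frac k\tau .$$
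This proves the claim. ∎

### 4.2 Gaussian noise in every direction: Theorem 2(b)

We simulate the countdown chain with parameters $p'\in(p,1)$ and $\tau'\in(1,\tau)$. Choose grid points $a_0,\dots,a_k\in[-\frac12,\frac12]^{n-1}$ whose mutual distances in the maximum norm exceed $2\sigma\ln(1/\sigma)$. This is possible with
$$\ln k=(n-1+o(1))\ln(1/\sigma).$$
Put $m_0=1-\sigma\Phi^{-1}(p')$ and $b_0=\infty$. For $1\le j\le k$, define $b_j\ge1$ by
$$\Pr\{m_0+\sigma Z>b_j\}=(1-p')\min\{1,(\tau'-1)/j\},\qquad Z\sim\mathcal N(0,1).$$
Since $b_j-1=O(\sigma\sqrt{\ln k})$, these thresholds are at most $2$ for small $\sigma$.

Write $x=(a,y)\in\mathbb R^{n-1}\times\mathbb R$. Let $j$ be the smallest index of a grid point nearest to $a$ in the maximum norm. Set $x_0=(a_k,0)$ and
$$F(x)=(a_{\max\{j-1,0\}},\,m),\qquad m=\begin{cases}m_0&\text{if }x\in\mathcal X,\\3&\text{if }y>b_j,\\0&\text{otherwise.}\end{cases}$$

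Call step $t$ *faulty* if $\|Z_t\|_\infty>\ln(1/\sigma)$. This has probability $\varepsilon$, which tends to zero faster than any power of $\sigma$. Until a fault occurs, the index decreases by one per step down to $0$. An exit above the current threshold keeps the state outside $\mathcal X$ up to and including the time of index $0$, and any other exit lasts one step. Thus, from any safe state, the process can be coupled with the countdown chain so that they agree until the first fault.

From any state, $\mathcal X$ is reached within $k+1$ steps if none is faulty. For small $\sigma$, the expected time to reach $\mathcal X$ is therefore at most $2(k+1)$. Uniformly over safe initial states, it follows that
$$\Pr\{D_0\ge1\}=1-p'+O(\varepsilon),\qquad \mathrm E[D_0]\le\tau'(1-p')+3(k+1)^2\varepsilon .$$
Hence Assumption 2 holds with $p$ and $\tau$ for small $\sigma$. By Subsection 4.1,
$$\Pr\{x_k\in\mathcal X\}\le(k/\tau')^{-p'(1-p')(\tau'-1)}+k\varepsilon .$$
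Letting $p'\downarrow p$ and $\tau'\uparrow\tau$ sufficiently slowly as $\sigma\to0$ completes the proof. ∎

### 4.3 A plant for the control law (3): Theorem 2(c)

**Known data.** Write $x=(a,y,c)\in\mathbb R^3$, with $x_0=0$, and let
$$A=\mathrm{diag}(0,1,1),\quad g\equiv B=(1,0,0)^{\mathrm T},\quad \bar e=(0,2,1),\quad \mathcal X=\{|a|+|y|\le3\}.$$
There are four constraints, each with $|h_j^{\mathrm T}B|=1$. Hence (H3) holds, and $\Pr\{|Z|>z\}=(1-p)/2$ for $Z\sim\mathcal N(0,1)$.

**The plant.** Call $2,4,8,\dots$ the *target times*. For odd $s\ge1$, let $k(s)$ be the first target time after $s$, and define $b_s\ge1$ by
$$\Pr\{|Z|>zb_s\}=\frac{1-p}2\min\Big\{1,\frac{\tau-1}{k(s)-s}\Big\}.\tag{11}$$
Let $\Gamma$ consist of the states in which $c$ is a nonnegative integer, with $y\in\{0,4\}$ if $c$ is even and $y\in\{2,4\}$ if $c$ is odd. On $\Gamma$, set $f(x)=(0,y^+,c+1)$, where
$$y^+=\begin{cases}2&\text{if }y=0,\\0&\text{if }y=2\text{ and }|a|\le b_c,\\4&\text{if }y=2\text{ and }|a|>b_c,\\4&\text{if }y=4\text{ and }c\text{ is not a target time},\\2&\text{if }y=4\text{ and }c\text{ is a target time.}\end{cases}$$
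Outside $\Gamma$, set
$$f(x)=\big(0,\ \mathrm{sign}(y)\max\{|y|-2,0\},\ \lfloor c\rfloor+\tfrac12\big).$$
Both $\Gamma$ and its complement are invariant under all inputs. The formulas give (H1). They also give (H2), because a safe state with $y=2$ has $|a|\le1$. The interior point $(0,0,\frac12)$ is fixed.

**Assumption 2.** Take $\mu\equiv0$ and $u^{back}\equiv0$. The exit probability is at most $1-p$ by (H1)–(H3). Outside $\Gamma$, every violation lasts one step. At a safe state of $\Gamma$ with $c$ odd, the law applies $u=0$ and no exit occurs.

At a safe state of $\Gamma$ with $c=t$ even, we have $y=0$, and the law explores with standard deviation $1/z$. The next state is $(Z/z,2,s)$ with $s=t+1$. It is unsafe exactly when $|Z|>z$. The violation lasts one step if $|Z|\le zb_s$, and $k(s)-s+1$ steps otherwise. By (11), its mean length is at most $\tau$.

**Failure of the chance constraint.** Now allow arbitrary recovery inputs. The trajectory stays in $\Gamma$ with $c$ equal to the time. At every even safe time $t$, the law still explores as above. If $|Z|>zb_{t+1}$, the state is unsafe from time $t+1$ through time $k(t+1)$, whatever inputs are applied.

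Let $k\ge4$ be a target time. The events $\{x_t\in\mathcal X,\ D_t\ge k-t\}$, for even $t\in[k/2,k-2]$, are disjoint. Therefore
$$1\ge\Big(\inf_t\Pr\{x_t\in\mathcal X\}\Big)\,\frac{1-p}2\sum_{\substack{1\le i<k/2\\ i\text{ odd}}}\min\Big\{1,\frac{\tau-1}i\Big\}.$$
The sum diverges as $k\to\infty$, so the infimum is zero. ∎

### 4.4 A clock formed by policy updates: Theorem 3(b)

The states are $0,1,2,\dots$, and only $0$ is safe. A state $i\ge1$ moves to $i-1$. The parameter $w$ is a positive integer, applied as the input at state $0$. From $0$, the system exits with probability $1-p$. Given an exit, it moves to $w$ with probability $\min\{1,\tau-1\}/w$, and to $1$ otherwise. The mean length of a violation is at most $\tau$.

Take a halving sequence $t_1<\dots<t_J$ for $k$ with $J=J(k)$. We may replace $t_1$ by $0$. Put $t_{J+1}=k$, and use $w=d_i:=k-t_i$ on $[t_i,t_{i+1})$.

This interval contains at least $d_i/2$ times. For each such $t$, we have $d_i\ge k-t$, and $D_t\in\{0,1,d_i\}$ if $t$ is safe. Thus (7) applies, with
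$$G_t(k-t)\ge(1-p)\min\{1,\tau-1\}/d_i .$$
Summing over the $J$ intervals proves the claim. ∎

## 5. Conclusion and Future Work

We determined the cost of replacing a recovery deadline by a mean recovery time in every-time safe exploration. The control law of Okawa et al. (2020) then has no horizon-free guarantee under their remaining hypotheses. Finite capacity restores one, and the largest admissible one-step risk is asymptotically $\ln(1/\eta)/((\tau-1)C)$. During learning, a guarantee persists exactly for the schedules whose halving sequences have bounded length.

Some gaps remain. For fixed $p$, the upper and lower bounds contain $p(1-p)$ and $\ln(1/p)$, which agree only as $p\to1$. In the Gaussian case, they contain $n-1$ and $n$. The negative results concern the worst plant and the worst learning algorithm, so a particular algorithm may do better. Finally, Theorem 3 treats update times fixed in advance, and we leave data-dependent update times open.

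## Appendix A. Property of One-Sided Averages

**Proposition 1.** Let $E$ be a set of integers with $1\le|E|\le k$, and let $M(i)=\max_{L\ge1}|E\cap[i,i+L)|/L$. Then
$$\sum_{i=1}^kM(i)\le|E|\Big(1+\ln\frac k{|E|}\Big).$$

*Proof.* Fix $\alpha\in(0,1)$, and let $U=\{1\le i\le k:M(i)>\alpha\}$. At the smallest point of $U$, start an interval in which $E$ has density greater than $\alpha$. Repeat at the smallest point of $U$ not yet covered. The intervals are disjoint and cover $U$, so $|U|\le|E|/\alpha$. Since $M\le1$,
$$\sum_{i=1}^kM(i)\le\int_0^1\min\Big\{k,\frac{|E|}\alpha\Big\}d\alpha=|E|\Big(1+\ln\frac k{|E|}\Big).\qquad∎$$

## Appendix B. Property of Update Schedules

**Proposition 2.** If $J^*<\infty$, then $|\mathcal T\cap[0,2^L)|\le(L+1)^{3J^*}$. If $\mathcal T$ consists of the nonnegative integers with at most $r$ ones in binary, then $|\mathcal T\cap[0,2^L)|\ge\binom Lr$ and $J^*\le(r+1)^2$.

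*Proof.* For $k\in\mathcal T$, call a binary position $h$ *marked* if $k$ has digit $1$ there and some $t\in\mathcal T$ agrees with $k$ above $h$ and has digit $0$ at $h$. The marked positions determine $k$. Indeed, the highest position at which two elements of $\mathcal T$ differ is marked for the larger one only.

Let $h_1>\dots>h_m$ be marked for $k$, with witnesses $t_1,\dots,t_m$. Then $0<k-t_i<2^{h_i+1}$, and $k-t_i>2^{h_{i+1}}$ for $i<m$. Hence
$$k-t_{i+3}<2^{h_{i+3}+1}\le2^{h_{i+1}-1}<(k-t_i)/2 .$$
So $t_1,t_4,t_7,\dots$ is a halving sequence, and $m\le3J^*$. There are at most $(L+1)^{3J^*}$ sets of at most $3J^*$ positions among $L$, which proves the first claim.

For the second schedule, the count is immediate. Let $t_1<\dots<t_J$ be a halving sequence for $k$, and put $d_i=k-t_i$. For $i<J$, we have $d_i/2\le t_J-t_i<d_i$.

Let $h$ be the highest position at which $t_i$ and $t_J$ differ. It is one of the at most $r$ positions where $t_J$ has digit $1$. Since $t_i$ has at most $r$ ones,
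$$2^{h-r}\le t_J-t_i<2^{h+1},\qquad\text{so}\qquad 2^{h-r}<d_i<2^{h+2}.$$
The numbers $d_i$ decrease by a factor of at least two, so each $h$ accounts for at most $r+2$ indices. Therefore $J\le1+r(r+2)=(r+1)^2$. ∎
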